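# Deep Soft Margin Networks Are Determined by Their Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine (SVM) depends on its training set only through its support vectors. We prove the same for the soft margin neural network of Chen, Huang, Nguyen and Weng, which is trained with the hinge loss and weight decay on the last layer. The result holds for smooth activations at every fixed depth, at polynomial width $m$, from the standard random initialization, and it continues to hold while the network learns features. After a time of order $\log m$, the trajectory approaches, exponentially fast, a trajectory computed from the support vectors alone and a Gaussian seed independent of the data. Here a support vector is an example that comes close to the margin, or violates it, at some point after this initial period. With $k$ support vectors among $n$ examples, the test error is therefore at most $k/n$ plus deviation terms, simultaneously over the training period. We also identify the kernel. The network does not converge to the SVM with the neural tangent kernel, as had been claimed. It first reaches the SVM with the NNGP kernel, and at times of order $m$ its kernel moves by an amount independent of the width.

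## 1 Introduction

Wide neural networks (NNs) are often analyzed through the neural tangent kernel (NTK) [2]. Chen et al. [1] proposed to connect them in this way with the SVM. They introduced the *soft margin network*, whose loss is the hinge loss plus an $\ell_2$ penalty on the last layer, and argued that at infinite width it is the SVM with the NTK. They asked whether generalization and robustness of networks can be understood through this connection, and whether it extends beyond the linear regime.

The classical generalization theory of the SVM rests on one fact: deleting the examples outside the margin does not change the classifier [3]. This fact makes sense for a model that learns its own kernel, but there is an obvious obstacle. At a random initialization about half of the examples are misclassified. All of them move the hidden weights, and the subsequent nonconvex training may amplify their effect.

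We show that the last-layer penalty removes this obstacle. The early displacement of the hidden weights is, to leading order, linear in the random initial last layer, and the penalty erases that layer. Once it is erased, the displacement cannot be distinguished from the randomness of the initialization. Our contributions are as follows.

- We prove that the soft margin network is determined by its support vectors and a data-independent seed, up to an exponentially small error (Theorem 3.3). This holds up to time $Tm$, where $T$ may grow as a small power of $m$.
- We show that this period includes feature learning. The tangent kernel decays from the NTK to the NNGP kernel, and the network then remains the SVM of its own last hidden layer (Theorem 3.1). By time $m$ that layer's kernel has moved by a constant (Theorem 3.2). Theorem 3.1 corrects the equivalence stated in [1].
- We deduce the support vector generalization bound for deep networks (Theorem 4.1). It contains no weight norm, parameter count or training time. It also bounds the adversarial error at a radius independent of the width.

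## 2 Related Works and Background

### 2.1 Related Works

**Weight decay and the tangent kernel.** The equivalence in [1] has been used to certify networks against data poisoning [4, 5]. For homogeneous networks with weight decay on all layers, Lewkowycz and Gur-Ari [6] showed that the NTK decays, and Lyu et al. [7] proved a transition from a kernel SVM to KKT points of a margin problem. See also [8]. Two-layer networks whose last layer is kept optimal are studied as kernel learners in [9, 10]. These works do not address which examples determine the trained network.

**Support vectors of neural networks.** For homogeneous networks, limit directions of gradient flow satisfy KKT conditions involving only the examples on the margin [11]. The other examples may still decide which KKT point is reached. Chizat and Bach [12] identify the limit as a global maximum-margin solution, for two layers and under convergence assumptions. The work closest to our question is by Snyder and Vishwanath [13]. They assume that the trained network is a maximum-margin classifier in a path space, and obtain an error bound of order $k/n$ times the number of neurons. We make no assumption on the trained network and lose no such factor.

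**Sample compression.** The passage from support vectors to test error is known [3, 14, 15], with sharp constants due to Campi and Garatti [16]. Pick-to-Learn [17] makes this theory apply to networks by changing the training loop. Our contribution is that soft margin training already has the required property.

### 2.2 Neural Networks and Tangent Kernel

Inputs lie in the unit ball of $\mathbb R^d$. The network has $L$ hidden layers of width $m$. With $\varepsilon=m^{-1/2}$,
$$z^1=W^1x,\quad a^l=\sigma(z^l),\quad z^{l+1}=\varepsilon W^{l+1}a^l,\quad \phi(W,x)=\varepsilon a^L,\quad f(w,x)=\langle v,\phi(W,x)\rangle .$$
The parameters $w=(W,v)$ consist of the hidden weights $W\in\mathbb R^p$ and the *head* $v\in\mathbb R^m$. The *standard initialization* is $w_0\sim\mathcal N(0,I)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $K^0(x,x')=\langle x,x'\rangle$, and let $\zeta^l$ be a centered Gaussian process with covariance $K^{l-1}$, where
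$$K^l(x,x')=\mathbb E\,\sigma(\zeta^l(x))\sigma(\zeta^l(x')),\qquad \dot K^l(x,x')=\mathbb E\,\sigma'(\zeta^l(x))\sigma'(\zeta^l(x')).$$
The *NNGP kernel* [18] is $K=K^L$. The NTK is $K+H$, where $H=\sum_{l=1}^LK^{l-1}\prod_{j=l}^L\dot K^j$.

Fix a sample $S=((x_i,y_i))_{i\le n}$ with $y_i=\pm1$. Written without arguments, $K$ and $H$ are the matrices with entries $y_iy_jK(x_i,x_j)$ and $y_iy_jH(x_i,x_j)$.

**Assumptions.** The activation is $C^3$, with $\sigma',\sigma'',\sigma'''$ bounded. For each $l\le L$, the covariance matrix of $(\sigma(\zeta^l(x_i)))_{i\le n}$ is at least $\kappa I$, where $\kappa>0$.

Softplus, GELU, SiLU and tanh are allowed. Some $\kappa>0$ exists whenever $\sigma$ is not a polynomial and the inputs are nonzero and pairwise nonparallel.

### 2.3 Soft Margin Neural Network

The soft margin loss is
$$\mathcal L_S(w)=\frac\lambda2|v|^2+\sum_{i=1}^n\ell(y_if(w,x_i)),\qquad \ell(u)=\max(0,1-u),\quad\lambda>0 .$$
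All layers are trained by the subgradient flow $\dot w\in-\partial\mathcal L_S(w)$. The loss is nonnegative and locally weakly convex. Hence the flow exists for all time, is unique, and satisfies $\frac d{dt}\mathcal L_S=-|\dot w|^2$ [19]. We write $f_t=f(w_t,\cdot)$.

Put $\phi_i=y_i\phi(\cdot,x_i)$. Let $Z$ have rows $\phi_i$, let $Q$ have columns $D\phi_i^\top v$, and let $u=Zv$ be the vector of margins. Set $\hat K=ZZ^\top$. The tangent kernel is $\hat\Theta=\hat K+Q^\top Q$, and
$$\dot v=-\lambda v+Z^\top\alpha,\qquad \dot W=Q\alpha,\qquad \dot u=-\lambda u+\hat\Theta\alpha,\qquad \alpha_i\in-\partial\ell(u_i)\subset[0,1]. \tag{1}$$

For fixed $W$, minimizing $\mathcal L_S$ over $v$ is an SVM problem. Its solution is $v_S^*(W)=Z^\top\alpha^*(\hat K)/\lambda$, where $\alpha^*(\hat K)$ attains its value
$$J(\hat K)=\max_{\alpha\in[0,1]^n}\Big\{\sum_i\alpha_i-\frac{\alpha^\top\hat K\alpha}{2\lambda}\Big\}.$$
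We abbreviate $\alpha^*=\alpha^*(K)$. The NNGP SVM is $g(x)=\lambda^{-1}\sum_i\alpha_i^*y_iK(x,x_i)$.

*Remark 2.1.* In [1] the penalty is written in the variable $v/\sqrt m$, while the NTK is the usual one, computed in the variable $v$. We use the normalization in which both their differential equation, the third in (1), and their NTK are correct. Taking gradients in $v/\sqrt m$ would instead give the tangent kernel $m\hat K+Q^\top Q$, which has no finite limit.

## 3 Main Theoretical Results

We first describe the kernel during training. We then define a flow that depends only on support vectors, and show that the network follows it. Throughout, $T\ge1$ and
$$N=n+d+T+\lambda+\lambda^{-1}+\kappa^{-1}+\log m,\qquad \eta=\frac{N^C}{\sqrt m},\qquad t_0=\frac{\log m}\lambda .$$
Here $C$ is a sufficiently large constant depending only on $L$ and $\sigma$. We assume $\eta\le1/4$, which is a polynomial requirement on the width.

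### 3.1 Dynamics of the Soft Margin Network

**Theorem 3.1 (From the NTK to the NNGP SVM).** Fix a test input $x$. With probability at least $1-\eta$ over the standard initialization:

1. $\|\hat\Theta_t-K-e^{-2\lambda t}H\|\le\eta$ for all $t\le\sqrt m$;
2. $|v_t-v_S^*(W_t)|\le\eta$ for all $t\in[t_0,Tm]$;
3. $|f_t(x)-g(x)|\le\eta+N^Ct/m$ for all $t\in[t_0,Tm]$.

The proof is in Appendix B. The first statement contradicts the constancy of the tangent kernel asserted in [1, Theorem 3.4]. That argument uses the Hessian bound of [20] in a ball of fixed radius, whereas the head travels a distance of about $(1-e^{-\lambda t})\sqrt m$. The resulting predictors also differ. For one example with $y=1$ and $\lambda>K+H$, the network's output settles at $K/\lambda$, and that of the NTK SVM at $(K+H)/\lambda$.

The NNGP SVM is itself temporary.

**Theorem 3.2 (The kernel is learned).** Fix $S$ and $\lambda$. There is $c>0$, independent of $m$, such that with probability tending to one as $m\to\infty$,
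$$\mathcal L_S(w_t)\le J(K)-c\quad\text{and}\quad\|\hat K_t-K\|\ge 2\lambda c/n\qquad\text{for all }t\ge m .$$

The proof is in Appendix C. After time $t_0$ the head has norm of order one instead of $\sqrt m$. This is the scaling of the maximal update parameterization [21], with time slowed by a factor $m$.

### 3.2 Support Vector Flow

**Definition 3.1.** For a seed $G\in\mathbb R^p$, the *support vector flow* $\tilde w_t(S,G)$ is the subgradient flow of $\mathcal L_S$ started at $(G,v^*_S(G))$. Its output is $\tilde f_t$, and its support set is
$$\mathrm{sv}(S,G)=\{i:\ y_i\tilde f_t(x_i)\le1\text{ for some }t\in[0,Tm]\}.$$

This is linear probing followed by fine-tuning [22], applied to random features. Write $S_I$ for the subsample indexed by $I$.

**Proposition 3.1.** If $I\supset\mathrm{sv}(S,G)$, then $\tilde w_t(S_I,G)=\tilde w_t(S,G)$ on $[0,Tm]$.

*Proof.* The deleted loss terms vanish in a neighborhood of the trajectory. So $v_S^*(G)$ is a local minimizer of the strongly convex function $\mathcal L_{S_I}(G,\cdot)$, and the two starting points agree. The trajectory also solves the flow of $\mathcal L_{S_I}$, which is unique. ∎

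### 3.3 Equivalence between the Network and the Support Vector Flow

The *support vectors of the network* can be read off during training:
$$I=\{i:\ y_if_t(x_i)\le1+\eta\text{ for some }t\in[t_0,Tm]\}. \tag{2}$$
Margin violations before time $t_0$ are not counted.

**Theorem 3.3 (The support vectors determine the network).** For every sample satisfying the assumptions, the standard initialization can be coupled with a seed $G\sim\mathcal N(0,I_p)$ so that the following holds with probability at least $1-\eta$. We have $\mathrm{sv}(S,G)\subset I$, and for all $t\in[t_0,Tm]$,
$$|w_t-\tilde w_t(S_I,G)|+\sup_{|x|\le1}|f_t(x)-\tilde f_t(x)|\ \le\ \eta\,e^{-\lambda(t-t_0)/2}+e^{-\sqrt m}. \tag{3}$$

The seed has the same law for every $S$, so it carries no information about the data.

The proof is in Appendix D. We do not take $G=W_0$. The two trajectories would then be a distance of order one apart at time $t_0$, and the Hessian bound allows this distance to grow by a factor $e^{\Omega(\sqrt m)}$ by time $m$. Instead we show that, at a time $t_1$ of order $\sqrt m$, the hidden weights of the two flows are close in total variation. We couple them to be equal at that time, and show that this forces the heads to be exponentially close. The argument does not require an infinite-width limit of the feature learning dynamics.

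**Corollary 3.3.1 (Deleting examples).** Let $S'$ be a fixed nonempty subsample of $S$. The networks trained on $S$ and on $S'$, each from a standard initialization, can be coupled so that the following holds with probability at least $1-2\eta$. If $S'$ contains the support vectors (2) of the first network, then their weights differ on $[t_0,Tm]$ by at most twice the right side of (3).

*Proof.* Glue the two couplings along $G$ and apply Proposition 3.1. ∎

## 4 Discussion

We now draw consequences for generalization and robustness, and for longer training. The remaining proofs are in Appendix E.

### 4.1 Generalization by Counting Support Vectors

**Theorem 4.1.** Let $S$ consist of $n$ independent examples from any distribution $\mathcal D$ with $|x|\le1$. Fix $\kappa,\lambda,T,m$ and $\delta\in(0,1)$. With probability at least $1-\delta-\eta$ over $S$ and the standard initialization, if $S$ satisfies the assumptions with this $\kappa$, then with $k=|I|$,
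$$\Pr_{(x,y)\sim\mathcal D}\Big[\,yf_t(x)\le\tfrac12\text{ for some }t\in[t_0,Tm]\Big]\le\frac{k+\sqrt{2k\log(n/\delta)}+2\log(n/\delta)}{n}. \tag{4}$$

The bound holds at every stopping time in $[t_0,Tm]$, however it is chosen. The data need not be separable, since misclassified training examples belong to $I$.

### 4.2 Robustness at Finite Width

Chen et al. observed that certificates obtained by bound propagation vanish as the width grows. After time $t_0$, the product of the layer norms gives a certificate that does not.

**Corollary 4.1.1.** Let $\bar J=J(K)+1$ and $\Lambda=\sqrt{2\bar J/\lambda}\,\big(\|\sigma'\|_\infty(4+\sqrt{T\bar J})\big)^L$. In the setting of Theorem 4.1, with probability at least $1-\delta-2\eta$, every $f_t$ with $t\in[t_0,Tm]$ is $\Lambda$-Lipschitz. Its adversarial error under Euclidean perturbations of radius $1/(2\Lambda)$ is then at most the right side of (4).

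### 4.3 Unbounded Training Time

The finite horizon comes only from the residual $e^{-\sqrt m}$ in (3). Take $T=1$, and suppose that Gaussian noise of standard deviation $e^{-\sqrt m/2}$ is added to the weights once, at time $m$. Do the same in the support vector flow, treating the noise as part of its seed.

On the event (3), the two perturbed states have conditional laws within $2e^{-\sqrt m/2}$ in total variation. They can therefore be coupled to be equal, after which the trajectories coincide forever. With this one perturbation, Theorems 3.3 and 4.1 hold on $[t_0,\infty)$, with support sets computed over all later times and the failure probability increased by $2e^{-\sqrt m/2}$.

## 5 Conclusion and Future Works

The soft margin network is an SVM whose kernel changes during training. Its head solves the SVM problem for its current features, and those features depend on the data only through the support vectors.

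Our results concern smooth activations and continuous time, and we have not optimized the polynomial width requirement. The count $k$ is observed, and we give no a priori bound on it. It includes the support vectors of the NNGP SVM. Thus (4) can certify that feature learning has not overfitted, but cannot certify an improvement over that machine. It remains open when the final support vectors alone determine the network, and whether a similar theorem holds for ReLU or for finite step sizes.

# Appendices

We write $a\lesssim b$ or $a=O(b)$ if the norm of $a$ is at most $N^{C'}b$, with $C'$ depending only on $L$ and $\sigma$. For matrices this refers to the operator norm, and $O_F$ refers to the Frobenius norm. The constant $C$ in $\eta$ is chosen last. Thus any quantity that is $O(\varepsilon)$ may be assumed smaller than any fixed power of $1/N$. The standard Gaussian measure is $\gamma$.

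## A Estimates on the Network

Let $\mathcal W_B$ be the convex set where $\|W^l\|\le B\sqrt m$ for all $l$. For $q\in\mathbb R^m$, the backpropagated vectors of $\langle q,\phi(W,x)\rangle$ are
$$b^L=\varepsilon q,\qquad\delta^l=\sigma'(z^l)\odot b^l,\qquad b^l=\varepsilon (W^{l+1})^\top\delta^{l+1}.$$
Let $\beta(W,q)$ be the maximum of $\|b^l\|_\infty$ over all layers and training inputs. It is a seminorm in $q$. Let $\mathcal A=\langle W,\nabla_W\rangle-\Delta_W$, applied coordinatewise. In $\nabla^2\langle q,\phi\rangle$ the vector $q$ is always held fixed. The bound on the Hessian by $\beta$ below follows [20].

**Lemma A.1.** Let $B\lesssim1$, $W,W'\in\mathcal W_B$, $|x|\le1$ and $\nu\in\mathbb R^p$. Then
$$|\phi|+\|D\phi\|_F\lesssim1,\quad\|D\phi\|\lesssim\varepsilon,\quad\|D^2\phi[\nu,\cdot]\|_F\lesssim\varepsilon|\nu|,\quad\|\nabla^2\langle q,\phi\rangle\|_F\lesssim\varepsilon|q|,$$
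and $|\mathcal A\phi|+\|D\mathcal A\phi\|_F\lesssim1$. With $\beta=\beta(W,q)$,
$$\beta\lesssim\varepsilon|q|,\quad\|\nabla^2\langle q,\phi_i\rangle\|\lesssim\beta,\quad\|D\nabla^2\langle q,\phi_i\rangle[\nu]\|_F\lesssim\beta|\nu|,\quad\beta(W',q)\lesssim(1+|W'-W|)\beta .$$
The implied factors depend only on $B,L,\sigma$.

*Proof.* Induction over the layers gives $|z^l|,|a^l|\lesssim\sqrt m$ and $\|Dz^l\|,\|Da^l\|\lesssim1$. These Jacobians have $m$ rows, so their Frobenius norms are $O(\sqrt m)$. Next,
$$D^2z^{l+1}[\nu,\mu]=\varepsilon\nu^{l+1}Da^l\mu+\varepsilon\mu^{l+1}Da^l\nu+\varepsilon W^{l+1}D^2a^l[\nu,\mu],$$
$$D^2a^l[\nu,\mu]=\sigma''(z^l)\odot Dz^l\nu\odot Dz^l\mu+\sigma'(z^l)\odot D^2z^l[\nu,\mu].$$
For a vector $s$, we have $\|\mathrm{diag}(s)M\|_F\le|s|\|M\|$, and the map $\mu\mapsto\varepsilon\mu^{l+1}s$ has Frobenius norm $|s|$. By induction, $D^2z^l[\nu,\cdot]$ and $D^2a^l[\nu,\cdot]$ are $O_F(|\nu|)$.

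Unrolling these recursions gives
$$\nabla^2\langle q,\phi\rangle[\nu,\mu]=\sum_l\langle\sigma''(z^l)\odot b^l,Dz^l\nu\odot Dz^l\mu\rangle+\varepsilon\sum_{l<L}\langle\delta^{l+1},\nu^{l+1}Da^l\mu+\mu^{l+1}Da^l\nu\rangle .$$
A term of the first sum is $O(\|b^l\|_\infty)$ and $O_F(|b^l|)$. A term of the second is $O(\varepsilon|\delta^{l+1}|)$ and $O_F(|\delta^{l+1}|)$. Since $|b^l|\lesssim\varepsilon|q|$, and $|b^l|\le\sqrt m\beta$ at training inputs, both Hessian bounds follow.

Let $\Delta$ denote, in this paragraph, the change from $W$ to $W'$. Then
$$|\Delta\delta^l|\lesssim\beta|\Delta z^l|+|\Delta b^l|,\qquad|\Delta b^l|\lesssim\varepsilon|\Delta W||\delta^{l+1}|+|\Delta\delta^{l+1}|.$$
So both are $O(\beta|\Delta W|)$, which proves the bound on $\beta(W',q)$. It also shows that $Db^l\nu$ and $D\delta^l\nu$ are $O(\beta|\nu|)$. Now differentiate the Hessian formula in the direction $\nu$. The two kinds of terms have Frobenius norms at most of order
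$$\beta|\nu|+|Db^l\nu|\qquad\text{and}\qquad\varepsilon\big(\sqrt m\,|D\delta^{l+1}\nu|+|\delta^{l+1}||\nu|\big).$$
Both are $O(\beta|\nu|)$.

Finally, let $s^l_j=|\nabla z^l_j|^2$. Then $\|s^l\|_\infty\lesssim1$ and $\|Ds^l\|\lesssim1$, and
$$\mathcal Az^1=z^1,\quad\mathcal Az^{l+1}=z^{l+1}+\varepsilon W^{l+1}\mathcal Aa^l,\quad\mathcal Aa^l=\sigma'(z^l)\odot\mathcal Az^l-\sigma''(z^l)\odot s^l .$$
The same two Frobenius estimates give, by induction, $|\mathcal Aa^l|+\|D\mathcal Aa^l\|_F\lesssim\sqrt m$. ∎

For $h\in\mathbb R^m$, let $\hat H(W,h)_{ij}=\langle D\phi_i^\top h,D\phi_j^\top h\rangle$.

**Lemma A.2.** There is a closed set $\Omega$ of pairs $(W,h)$, of Gaussian measure at least $1-\varepsilon$, on which $W\in\mathcal W_3$, $|h|\le2\sqrt m$, and
$$|Zh|\lesssim1,\quad\beta(W,h)\lesssim\varepsilon,\quad\max_j\beta(W,\phi_j(W))\lesssim\varepsilon^2,\quad\hat K=K+O(\varepsilon),\quad\hat H=H+O(\varepsilon). \tag{5}$$
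The bounds (5) persist, with larger exponents, when $W$ is moved by $O(1)$.

*Proof.* The bounds on $W$, $h$ and $Zh$ are Gaussian tail estimates. Given the previous layer, the neurons of a layer have independent Gaussian preactivations. Gaussian expectations of $\sigma\otimes\sigma$ and $\sigma'\otimes\sigma'$ are locally Lipschitz in the covariance, by Gaussian interpolation. Bernstein's inequality and induction show that the empirical versions of $K^l$ and $\dot K^l$ have error $O(\varepsilon)$. This remains true if a test input is added. Also $\|a^l(x_i)\|_\infty\lesssim1$.

Let $\Pi^l$ project onto the span of the vectors $a^l(x_i)$. Their Gram matrix is at least $(m\kappa/2)I$, so the diagonal entries of $\Pi^l$ are $O(\varepsilon^2)$. Conditionally on all training preactivations, we may write
$$W^{l+1}=W^{l+1}\Pi^l+\bar W^{l+1}(I-\Pi^l).$$
Here the first term is determined by the preactivations, and the $\bar W^{l+1}$ are independent standard Gaussian matrices. For $q=h$ or $q=\phi_j$, the vector $\delta^{l+1}$ does not depend on $\bar W^{l+1}$, and
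$$b^l=\varepsilon(\bar W^{l+1})^\top\delta^{l+1}+\varepsilon\Pi^l(W^{l+1}-\bar W^{l+1})^\top\delta^{l+1}.$$
Each term has coordinates $O(\varepsilon|\delta^{l+1}|)=O(\varepsilon^2|q|)$, the first by Gaussian tails and the second by the bound on $\Pi^l$. This proves both estimates on $\beta$.

For $q=h$, the second term is a linear function of $h$ with rank at most $n$ and norm $O(\varepsilon)$. Its Euclidean norm is therefore $O(\varepsilon)$. Bernstein's inequality for the first term gives
$$\langle\delta^l(x_i),\delta^l(x_j)\rangle=\dot K^l(x_i,x_j)\langle\delta^{l+1}(x_i),\delta^{l+1}(x_j)\rangle+O(\varepsilon),$$
where the last inner product is read as $1$ when $l=L$. Summing over the layers gives $\hat H=H+O(\varepsilon)$. The union bounds cost only logarithmic factors. Persistence follows from Lemma A.1. ∎

## B Dynamics and Proof of Theorem 3.1

### B.1 Smoothing

In this appendix and in Appendices D.1–D.4 we replace $\ell$ by $\ell_\theta(u)=\theta\log(1+e^{(1-u)/\theta})$, with $0<\theta\le1$. No estimate depends on $\theta$. The dual solution is now defined by $\alpha=-\ell_\theta'(\hat K\alpha/\lambda)$.

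For either loss, monotonicity of $\partial\ell$ gives $\langle\alpha-\alpha',M\alpha-M'\alpha'\rangle\le0$ for dual solutions at kernel matrices $M,M'$. Hence
$$|\alpha^*(M')-\alpha^*(M)|\le\sqrt n\,\|M'-M\|/\lambda_{\min}(M). \tag{6}$$

As $\theta\to0$, the smoothed flows converge to the hinge flow, uniformly over bounded times and bounded initial points. Indeed, the energy identity confines them to a ball on which all the losses are $\rho'$-weakly convex for some $\rho'$. Since $|\ell_\theta-\ell|\le\theta$,
$$\tfrac d{dt}|w-w^\theta|^2\le2\rho'|w-w^\theta|^2+4n\theta .$$
The minimizers $v_S^*$ also converge uniformly, by strong convexity.

### B.2 A Priori Bounds

Let $W_0\in\mathcal W_4$ and $|v_0|\le3\sqrt m$. While $W_t\in\mathcal W_B$ with $B\lesssim1$, equation (1) and Lemma A.1 give
$$v_t=e^{-\lambda t}v_0+O(1),\qquad|\dot W_t|\lesssim e^{-\lambda t}+\varepsilon,\qquad|W_t-W_0|\lesssim1+\varepsilon t. \tag{7}$$
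Thus $W_t\in\mathcal W_5$ up to time $t_0$, and $\mathcal L_S(w_{t_0})\lesssim1$. For $t\ge t_0$ the energy identity gives
$$|v_t|^2\le2\mathcal L_S(w_{t_0})/\lambda,\qquad|W_t-W_{t_0}|^2\le t\,\mathcal L_S(w_{t_0}). \tag{8}$$
So, for some $B\lesssim1$, the trajectory stays in the convex set $\mathcal W_B\times\{|v|\le B\}$ on $[t_0,Tm]$, and (7) holds up to time $Tm$.

On this set $\|\nabla_w^2u_i\|\lesssim\varepsilon$. Since $\ell$ is convex, the difference $\Delta w$ of two such trajectories satisfies, for a fixed $\rho\lesssim\varepsilon$,
$$\tfrac d{dt}|\Delta w|^2\le-2\lambda|\Delta v|^2+2\rho|\Delta w|^2\le-\tfrac32\lambda|\Delta w|^2+2\lambda|\Delta W|^2. \tag{9}$$
The same inequalities hold with $\dot w$ in place of $\Delta w$.

Define
$$t_1=t_0+\sqrt m+\frac2\lambda(\rho Tm+\sqrt m),\qquad\omega_t=e^{-\lambda t/2}+\varepsilon .$$
Then $t_1\lesssim1/\varepsilon$ and $\int_0^{t_1}\omega_t\,dt\lesssim1$. Fix $R\lesssim1$ bounding both $|W_t-W_0|$ for $t\le t_1$ and the displacement of $W$ under the flow (17) below. The choices of $\rho,t_1,R$ use only Lemma A.1, so they do not depend on the exponents in (5).

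Let $\Omega_h=\{W:(W,h)\in\Omega\}$. Call $(W,h)$ *admissible* if $\mathrm{dist}(W,\Omega_h)\le R+2$. We study two kinds of trajectory from such a pair.

- A *standard run* starts at $(W,v_0)$ with $v_0=h+O(1)$.
- A *support vector run* starts at $(W,v_S^*(W))$. For this run we put $h=0$ and $H=0$ in all formulas.

In both cases (5) holds at $W_t$ for $t\le t_1$. So $\beta(W_t,v_t)\lesssim\varepsilon$, and differentiating $D\phi_i^\top v$ gives $\dot Q=-\lambda Q+O(\varepsilon)$. Also $Q_0^\top Q_0=H+O(\varepsilon)$ and $\frac d{dt}\hat K=O(\varepsilon)$. Therefore, on $[0,t_1]$,
$$\|Q_t\|+\|\dot Q_t\|\lesssim\omega_t,\quad\hat\Theta_t=K+e^{-2\lambda t}H+O(\varepsilon),\quad\tfrac d{dt}\hat\Theta_t=-2\lambda e^{-2\lambda t}H+O(\varepsilon). \tag{10}$$

### B.3 Control of the Multipliers

The next lemma replaces any bound on $\ell''$.

**Lemma B.1.** Along either run, suppose $\chi_t,\pi_t,r_t\in\mathbb R^n$ satisfy $\dot\chi=-\lambda\chi+\hat\Theta\pi+r$ and $\langle\chi,\pi\rangle\le0$. Then for $t\le t_1$ and every $C^1$ matrix path $M_s$,
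$$|\chi_t|\lesssim e^{-\lambda t/2}|\chi_0|+\int_0^te^{-\lambda(t-s)/2}|r_s|\,ds,$$
$$\Big|\int_0^tM_s\pi_s\,ds\Big|\lesssim\|M_0\||\chi_0|+\|M_t\||\chi_t|+\int_0^t(\|M_s\|+\|\dot M_s\|)(|\chi_s|+|r_s|)\,ds.$$
Suppose instead that $\chi,\pi,r$ are $n\times p$ matrices, and that the hypotheses hold after applying them to any fixed vector. Then both bounds hold with $|\cdot|$ replaced by $\|\cdot\|_F$.

*Proof.* Let $V=\chi^\top\hat\Theta^{-1}\chi$ and $\mu_t=2\lambda\|H\|e^{-2\lambda t}/(\kappa+\|H\|e^{-2\lambda t})$. Since $\kappa H\preceq\|H\|K$, (10) gives $-\frac d{dt}\hat\Theta\preceq(\mu_t+O(\varepsilon))\hat\Theta$. Hence
$$\dot V\le(-\lambda+\mu_t)V+O(|r|\sqrt V).$$
We have $\int_0^\infty\mu_t\,dt=\log(1+\|H\|/\kappa)$, so Grönwall's inequality gives the first bound with a polynomial factor. For the second, substitute $\pi=\hat\Theta^{-1}(\dot\chi+\lambda\chi-r)$ and integrate by parts. The same substitution works for matrices, and with $n$ rows their operator and Frobenius norms differ by a factor of at most $\sqrt n$. ∎

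Put $u^*=K\alpha^*/\lambda$ and $\bar v=Z(W)^\top\alpha^*/\lambda$, where $W$ is the starting point. Apply the lemma to
$$\chi=u-u^*,\qquad\pi=\alpha-\alpha^*,\qquad r=(\hat\Theta-K)\alpha^*=O(\omega_t).$$
It gives $\chi_t=O(\omega_t)$. Now take $M_s=I$ and $M_s=e^{-\lambda(t-s)}I$, and use $v_t=e^{-\lambda t}v_0+\int_0^te^{-\lambda(t-s)}Z_s^\top\alpha_s\,ds$. For $t\le t_1$ we obtain
$$\int_0^{t_1}\alpha_t\,dt=t_1\alpha^*+O(1),\qquad v_t=q_t+O(\omega_t),\quad\text{where }q_t=e^{-\lambda t}h+\bar v. \tag{11}$$
For a support vector run, $\chi_0$ and $r$ are $O(\varepsilon)$ by (6) and (10). Its margins therefore satisfy
$$\tilde u_t=u^*+O(\varepsilon)\qquad\text{for all }t\le t_1. \tag{12}$$

### B.4 Proof of Theorem 3.1

Suppose $w_0\in\Omega$ and take $h=v_0$. The first statement is (10).

On $[t_0,t_1]$, both $v_t$ and $v_S^*(W_t)$ equal $\bar v+O(\varepsilon)$, by (11) and (6). For later times apply (9) to $\dot w$. Since $|\dot w_{t_0}|\lesssim1$ and $|\dot W|\lesssim\varepsilon$, we get $|\dot w_t|\lesssim\varepsilon$ on $[2t_0,Tm]$. Strong convexity gives $|v_t-v_S^*(W_t)|\le|\dot v_t|/\lambda$, which proves the second statement.

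By (7) and Lemma A.1, inner products of features change by $O(\varepsilon+\varepsilon^2t)$. At initialization they are within $O(\varepsilon)$ of the NNGP kernel, including at the test input, with probability $1-O(\varepsilon)$. The third statement now follows from the second and (6). Finally let $\theta\to0$. ∎

## C Proof of Theorem 3.2

We use the hinge loss. In this appendix $O(\cdot)$ hides constants independent of $m$ and of a small number $\tau\in(0,1]$.

Theorem 3.1 and (7) give $\mathcal L_S(w_{t_0})=J(K)+o(1)$. By (7), (8) and Lemma A.1, on $[t_0,\tau m]$ each vector $\varepsilon z^l(x_i)$ stays within $O(\sqrt\tau)+o(1)$ of its initial value. So do the normalized Gram matrices of all layers.

Consider a time in this interval. If $|\dot v|\ge m^{-1/4}$, then $m|\dot w|^2\ge\sqrt m$. Otherwise $v=v_S^*(W)+o(1)$, and by (6),
$$\alpha=\hat K^{-1}Z(\dot v+\lambda v)=\alpha^*+O(\sqrt\tau)+o(1).$$
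For $z\in\mathbb R^n$ put $s(z)=\sum_i\alpha_i^*y_i\sigma(z_i)$ and $A(z)=\nabla s(z)^\top\Sigma\nabla s(z)$, where $\Sigma_{ij}=K^{L-1}(x_i,x_j)$. Let $z_{(j)}\in\mathbb R^n$ collect the preactivations of neuron $j$ in layer $L$. Equation (1) gives
$$m|\dot W^L|^2=\sum_jv_j^2A(z_{(j)})+O(\sqrt\tau)+o(1)=\frac1{m\lambda^2}\sum_js(z_{(j)})^2A(z_{(j)})+O(\sqrt\tau)+o(1).$$
The function $F=\lambda^{-2}\min(s^2,1)A$ is bounded and Lipschitz. Comparing with time zero and using the law of large numbers,
$$m|\dot w|^2\ge\mathbb E_{\mathcal N(0,\Sigma)}F-O(\sqrt\tau)-o(1).$$

We claim that $\mathbb EF>0$. Otherwise $s^2$ has zero derivative along the support of $\mathcal N(0,\Sigma)$, so $s$ is constant there. But $\mathrm{Var}\,s\ge\kappa|\alpha^*|^2$, and $\alpha^*\ne0$ because zero margins force multipliers equal to one.

Fix $\tau$ small enough that $m|\dot w|^2\ge\mathbb EF/2$ for large $m$. For all $t\ge\tau m$, the energy identity then gives
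$$J(\hat K_t)\le\mathcal L_S(w_t)\le J(K)-\tau\,\mathbb EF/4 .$$
The dual formula shows that $J$ is $n/(2\lambda)$-Lipschitz, which completes the proof. ∎

## D Proof of Theorem 3.3

### D.1 Expansion of the Two Flows

For $\xi\in\mathbb R^n$ with $|\xi|\lesssim1$, consider the standard run with initial head
$$v_0(W)=h+Z^\top\hat K^{-1}(\xi-Zh). \tag{13}$$
Its initial margins equal $\xi$ for every $W$. Let $\Phi_{h,\xi}(W)$ be its hidden weights at time $t_1$. Let $\tilde\Phi(W)$ be those of the support vector run.

Put $c=\int_0^{t_1}e^{-\lambda t}\alpha_t\,dt$. Up to $O(\varepsilon)$, this vector depends only on $\xi$. To see this, apply Lemma B.1 to the differences of the margins and multipliers of two standard runs with the same $\xi$. Then $\chi_0=0$ and $r=O(\varepsilon)$ by (10), and we take $M_s=e^{-\lambda s}I$.

Let $c(\xi)\in[0,1/\lambda]^n$ be the value of $c$ at one fixed pair in $\Omega$. Define
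$$\psi=\sum_ic_i(\xi)\phi_i,\qquad U_1(W)=D\psi^\top h,\qquad U_2(W)=t_1\sum_i\alpha_i^*D\phi_i^\top\bar v .$$
Then $DU_1=\nabla^2\langle h,\psi\rangle$ and $DU_2=t_1\sum_i\alpha_i^*P_i$, where
$$P_i=D\phi_i^\top D\bar v+\nabla^2\langle\bar v,\phi_i\rangle .$$
By Lemmas A.1 and A.2, $P_i$ is $O(\varepsilon^2)$ and $O_F(\varepsilon)$, and $DP_i[\nu]=O_F(\varepsilon^2|\nu|)$. Within distance $O(1)$ of $\Omega_h$, both fields therefore satisfy
$$|U_j|+\|DU_j\|_F\lesssim1,\qquad\|DU_j\|\lesssim\varepsilon,\qquad\|D^2U_j[\nu,\cdot]\|_F\lesssim\varepsilon|\nu|. \tag{14}$$

Write $\Psi\approx\Psi'$ if $|\Psi-\Psi'|+\|D\Psi-D\Psi'\|_F\lesssim\varepsilon$. The Frobenius norm is the one that controls a Gaussian change of variables independently of the dimension.

**Lemma D.1.** At admissible pairs, $\Phi_{h,\xi}\approx\mathrm{id}+U_1+U_2$ and $\tilde\Phi\approx\mathrm{id}+U_2$.

*Proof.* We treat both runs together. Derivatives of $\phi_i$ without an argument are taken at the starting point $W$. On the segment from $W$ to $W_t$ we have $\beta(\cdot,q_t)\lesssim\varepsilon\omega_t$, and also $\varepsilon|q_t|\lesssim\omega_t$.

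*Values.* By (11), column $i$ of $Q_t$ is $D\phi_i^\top q_t+O(\varepsilon\omega_t)$. Multiply by $\alpha_i$ and integrate. Since $D\phi_i^\top h=O(1)$ and $D\phi_i^\top\bar v=O(\varepsilon)$, (11) gives $W_{t_1}=W+U_1+U_2+O(\varepsilon)$.

*Derivatives in operator norm.* Let $X_t=\partial W_t/\partial W$ and $Y_t=\partial v_t/\partial W$. Let $\chi_t$ and $\pi_t$ be the derivatives of $u_t$ and $\alpha_t$ in $W$. Then $X_0=I$. By (13) for the standard run, and by (6) for the other run, $Y_0=O_F(1)$ and $\chi_0=O_F(\varepsilon)$. Differentiating (1),
$$\dot Y=-\lambda Y+Z_t^\top\pi+\sum_i\alpha_iD\phi_i(W_t)X, \tag{15}$$
$$\dot X=Q_t\pi+\sum_i\alpha_i\big(D\phi_i(W_t)^\top Y+\nabla^2\langle v_t,\phi_i\rangle(W_t)X\big). \tag{16}$$

Let $E=\sup_{t\le t_1}(\|X_t\|+\|Y_t\|)$, which is finite and at least one. Along the run $|\nabla_wu_i|\lesssim1$ and $\|\nabla_w^2u_i\|\lesssim\varepsilon$. So the derivative of $\hat\Theta_t$ in $W$ is $O(\varepsilon E)$. Moreover $\pi=-\mathrm{diag}(\ell''(u))\chi$. Thus Lemma B.1 applies with $r=O_F(\varepsilon E)$ and gives
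$$\int_0^te^{-\lambda(t-s)}Z_s^\top\pi_s\,ds=O_F(\varepsilon E),\qquad\int_0^tQ_s\pi_s\,ds=O_F(\varepsilon E).$$
Equation (15) now gives $\|Y_t\|\lesssim e^{-\lambda t}+\varepsilon E$. Since $\beta(W_t,v_t)\lesssim\varepsilon\omega_t$, equation (16) gives
$$\|X_t-I\|\lesssim\varepsilon E\Big(1+\int_0^{t_1}\omega_s\,ds\Big)\lesssim\varepsilon E.$$
Hence $E\lesssim1+\varepsilon E$. It follows that $E\lesssim1$ and $X_t=I+O(\varepsilon)$.

*Derivatives in Frobenius norm.* Lemma A.1 gives $D\phi_i(W_t)X_t=D\phi_i+O_F(\varepsilon)$. Solving (15) as in (11), we obtain $Y_t=D\bar v+O_F(\omega_t)$. Consequently
$$D\phi_i(W_t)^\top Y_t=D\phi_i^\top D\bar v+O_F(\varepsilon\omega_t).$$
In the other term of (16), replace $v_t$ by $q_t$, then $W_t$ by $W$, and then $X_t$ by $I$. By Lemma A.1 the three Frobenius errors are of order $\varepsilon|v_t-q_t|$, $R\beta(\cdot,q_t)$ and $\varepsilon|q_t|\,\|X_t-I\|$. Each is $O(\varepsilon\omega_t)$. Integrating (16),
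$$X_{t_1}=I+\sum_ic_i\nabla^2\langle h,\phi_i\rangle+\sum_i\big(t_1\alpha_i^*+O(1)\big)P_i+O_F(\varepsilon).$$
This equals $I+DU_1+DU_2+O_F(\varepsilon)$. ∎

### D.2 A Flow That Preserves the Gaussian Measure

The two expansions differ by $U_1$, which records the early influence of every example. We realize it by a measure-preserving flow. For fixed $\xi$, consider
$$\frac{dW}{ds}=D\psi(W)^\top h,\qquad\frac{dh}{ds}=-\mathcal A\psi(W),\qquad 0\le s\le1. \tag{17}$$
This $C^1$ vector field $\mathcal V$ has zero Gaussian divergence:
$$\mathrm{div}\,\mathcal V-\langle(W,h),\mathcal V\rangle=\langle h,\Delta_W\psi\rangle-\langle h,D\psi[W]\rangle+\langle h,\mathcal A\psi\rangle=0 .$$
By Liouville's theorem, its time-one map is injective and preserves $\gamma$ on the open set where it is defined. Let $\mathcal R_h(W)$ be the first component of this map. For every Borel set $A\subset\mathbb R^p$,
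$$\gamma\{(W,h):\ \mathcal R_h(W)\text{ is defined and lies in }A\}\le\gamma(A). \tag{18}$$

If $W\in\mathcal W_4$ and $|h|\le2\sqrt m$, Lemma A.1 shows that (17) exists up to time one and moves both components by $O(1)$. Now let $\mathrm{dist}(W,\Omega_h)\le2$. The derivatives $X,Y$ of $W_s,h_s$ in $W$ satisfy
$$X'=D\psi(W_s)^\top Y+\nabla^2\langle h_s,\psi\rangle(W_s)X,\qquad Y'=-D\mathcal A\psi(W_s)X,$$
with $X_0=I$ and $Y_0=0$. Thus $\|Y\|_F\lesssim\sup\|X\|$ and $\|X-I\|\lesssim\varepsilon\sup\|X\|$, so $Y=O_F(1)$ and $X=I+O(\varepsilon)$. The same three replacements as in Lemma D.1 give $X'=DU_1(W)+O_F(\varepsilon)$. Also $dW_s/ds=U_1(W)+O(\varepsilon)$. Hence $\mathcal R_h\approx\mathrm{id}+U_1$.

By (14), $U_2(\mathcal R_h(W))=U_2(W)+O(\varepsilon)$, and the same holds for $DU_2$ in Frobenius norm. Moreover $DU_2\,DU_1=O_F(\varepsilon)$. The chain rule and Lemma D.1 therefore give
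$$\tilde\Phi\circ\mathcal R_h\approx\Phi_{h,\xi}\qquad\text{within distance }2\text{ of }\Omega_h. \tag{19}$$

### D.3 Total Variation

**Lemma D.2.** Let $w_0$ and $G$ be standard Gaussian. The laws of $W_{t_1}$ and $\tilde\Phi(G)$ are within $O(\varepsilon)$ in total variation.

*Proof.* Fix $\xi$ and $h$ with $\Omega_h\neq\emptyset$, and put $\Psi=\tilde\Phi\circ\mathcal R_h$. We have $D\Psi=I+O(\varepsilon)$. By (19) and the contraction principle, for $\mathrm{dist}(W,\Omega_h)<1$ there is a unique $r(W)$ in the unit ball with
$$\Psi(W+r(W))=\Phi_{h,\xi}(W),$$
and $|r|\lesssim\varepsilon$. The implicit function theorem gives $I+Dr=D\Psi(W+r)^{-1}D\Phi_{h,\xi}(W)$. So $Dr=O_F(\varepsilon)$, by (14), (19) and Lemma D.1.

Extend $\bar r=(1-2\,\mathrm{dist}(\cdot,\Omega_h))_+\,r$ by zero. It is Lipschitz, with $|\bar r|+\|D\bar r\|_F\lesssim\varepsilon$ almost everywhere. Thus $\mathrm{id}+\bar r$ is a bi-Lipschitz bijection of $\mathbb R^p$. A change of variables and Gaussian integration by parts (compare [23]) give
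$$\mathrm{KL}\big((\mathrm{id}+\bar r)_\#\gamma\,\|\,\gamma\big)=\mathbb E\big[\tfrac12|\bar r|^2+\mathrm{tr}\,D\bar r-\log\det(I+D\bar r)\big]\le\mathbb E\big[\tfrac12|\bar r|^2+\|D\bar r\|_F^2\big]\lesssim\varepsilon^2 .$$
By Pinsker's inequality, for every Borel set $A$,
$$\gamma\{W\in\Omega_h:\Phi_{h,\xi}(W)\in A\}\le\gamma\{W:\mathcal R_h(W)\text{ is defined and lies in }\tilde\Phi^{-1}(A)\}+O(\varepsilon).$$
Integrating over $h$ and using (18),
$$\gamma\{(W,h)\in\Omega:\Phi_{h,\xi}(W)\in A\}\le\Pr[\tilde\Phi(G)\in A]+O(\varepsilon). \tag{20}$$

Given $W$ with $\hat K$ invertible, the head (13) is standard Gaussian if $h\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,\hat K)$ are independent. On $\Omega$, replacing the law of $\xi$ by $\mathcal N(0,K)$ costs $O(\varepsilon)$ in total variation. After this replacement $\xi$ is independent of $(W,h)$, and $|\xi|\lesssim1$ with probability $1-\varepsilon$. Integrating (20) over $\xi$ gives
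$$\Pr[W_{t_1}\in A]\le\Pr[\tilde\Phi(G)\in A]+O(\varepsilon)$$
for every Borel set $A$. ∎

### D.4 From One Time to All Times

Take a maximal coupling of the two laws in Lemma D.2, and draw $w_0$ and $G$ from their conditional laws. With probability $1-O(\varepsilon)$, the hidden weights agree at time $t_1$, $w_0\in\Omega$, and $G\in\Omega_h$ for some $h$. We work on this event and write $\Delta w=w-\tilde w(S,G)$. The argument is a quantitative form of the asymptotic phase of a slow manifold [24].

By (1), $\alpha=\hat K^{-1}Z(\dot v+\lambda v)$. Hence
$$\dot W=\Gamma(w)(\dot v+\lambda v),\qquad\Gamma=Q\hat K^{-1}Z .$$
On $[t_0,t_1]$, both $\Gamma(w_t)$ and its time derivative are $O(\varepsilon)$. Also $\Gamma(w_t)-\Gamma(\tilde w_t)=O(\varepsilon|\Delta w_t|)$, and $\dot v+\lambda v=O(1)$ along both runs. Subtract the two equations and integrate by parts from $t$ to $t_1$. Since $\Delta W_{t_1}=0$,
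$$|\Delta W_t|\lesssim\varepsilon\Big(|\Delta w_t|+|\Delta w_{t_1}|+\int_t^{t_1}|\Delta w_s|\,ds\Big).$$

Let $\mathsf D=\sup_{t_0\le t\le t_1}e^{\lambda(t-t_0)/2}|\Delta w_t|$. The last bound gives $|\Delta W_t|\lesssim\varepsilon\mathsf De^{-\lambda(t-t_0)/2}$. Inserting this in (9),
$$\mathsf D^2\le|\Delta v_{t_0}|^2+O(\varepsilon^2\mathsf D^2).$$
We have $|W_0-G|\le2R$, so (11) and Lemma A.1 give $|\Delta v_{t_0}|\lesssim\varepsilon$. Therefore $\mathsf D\lesssim\varepsilon$.

For $t\in[t_1,Tm]$, the first inequality in (9) and the choice of $t_1$ give
$$|\Delta w_t|\le e^{\rho Tm}e^{-\lambda(t_1-t_0)/2}\,\mathsf D\lesssim\varepsilon e^{-\sqrt m}.$$
On $\mathcal W_B\times\{|v|\le B\}$, the output is $O(1)$-Lipschitz in $w$, uniformly over $|x|\le1$. Thus, on $[t_0,Tm]$,
$$|\Delta w_t|+\sup_{|x|\le1}|f_t(x)-\tilde f_t(x)|\lesssim\varepsilon\big(e^{-\lambda(t-t_0)/2}+e^{-\sqrt m}\big). \tag{21}$$

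### D.5 Return to the Hinge Loss

For each $\theta$ we have a coupling of $w_0$ and $G$ under which, with probability $1-O(\varepsilon)$, both (21) and the following consequence of (12) hold:
$$\sup_{t\le t_0}|\tilde u_t-\tilde u_{t_0}|\lesssim\varepsilon. \tag{22}$$
These couplings have fixed marginals, so a subsequence converges weakly as $\theta\to0$. The flows converge locally uniformly in $(w_0,G)$, and (21) and (22) are closed conditions with constants independent of $\theta$. By the portmanteau theorem, they hold for the hinge flows under the limiting coupling, with probability $1-O(\varepsilon)$.

On this event let $i\in\mathrm{sv}(S,G)$. By (22), $\tilde u_{t,i}\le1+O(\varepsilon)$ for some $t\in[t_0,Tm]$. By (21) the same holds for $u_{t,i}$. So $i\in I$ when $C$ is large enough. Proposition 3.1 now allows us to replace $S$ by $S_I$ in (21), which gives (3). ∎

## E Proofs for Section 4

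**Proof of Theorem 4.1.** Let $\mathrm{err}(S,G)$ be the probability that a fresh example has $y\tilde f_t(x)\le1$ for some $t\in[0,Tm]$. Let $e_k$ be the right side of (4). We first show that
$$\Pr_{S,G}\big[\mathrm{err}(S,G)>e_{|\mathrm{sv}(S,G)|}\big]\le\delta. \tag{23}$$
This is a stable compression bound of the kind proved in [14–16]. We include a short proof.

The support set is never empty, since otherwise $v_S^*(G)=0$ and all margins vanish. Fix $k\ge1$ with $e_k<1$, and put $s=k/(ne_k)$. Form a random set $A$ by including each index independently with probability $1-s$. Consider the event that $\mathrm{err}(S_{A^c},G)\ge e_k$ and every example in $A$ keeps margin greater than one along $\tilde w(S_{A^c},G)$. Let $M$ be its indicator multiplied by $(1-e_k)^{-|A|}$. Conditioning on $A$, $G$ and $S_{A^c}$ shows that $\mathbb EM\le1$.

Suppose $|\mathrm{sv}(S,G)|=k$ and $\mathrm{err}(S,G)\ge e_k$. By Proposition 3.1 the event occurs whenever $A$ avoids the support set. Hence
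$$\mathbb E_AM\ge s^k\Big(s+\frac{1-s}{1-e_k}\Big)^{n-k}=\exp\big(n\,\mathrm{kl}(k/n\,\|\,e_k)\big)\ge n/\delta .$$
Here $\mathrm{kl}$ is the binary relative entropy, and we used $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$. Markov's inequality and a union bound over $k$ prove (23).

Now fix a sample satisfying the assumptions. On the event of Theorem 3.3, the outputs of the two flows differ by at most $1/2$. So the left side of (4) is at most $\mathrm{err}(S,G)$. Also $|\mathrm{sv}(S,G)|\le|I|$, and $e_k$ increases with $k$. Thus the probability over $w_0$ that (4) fails is at most
$$\eta+\Pr_G\big[\mathrm{err}(S,G)>e_{|\mathrm{sv}(S,G)|}\big].$$
Integrate over $S$ and apply (23). ∎

**Proof of Corollary 4.1.1.** If $w_0\in\Omega$, then $W_{t_0}\in\mathcal W_4$ and $\mathcal L_S(w_{t_0})=J(K)+O(\varepsilon)\le\bar J$. By (8), on $[t_0,Tm]$,
$$|v_t|\le\sqrt{2\bar J/\lambda},\qquad\varepsilon\|W_t^l\|\le4+\sqrt{T\bar J}.$$
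The Lipschitz constant of $f_t$ is at most $|v_t|\prod_{l=1}^L\big(\|\sigma'\|_\infty\,\varepsilon\|W_t^l\|\big)\le\Lambda$. An example with margin greater than $1/2$ therefore keeps its label within radius $1/(2\Lambda)$, and Theorem 4.1 applies. ∎
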